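# Projections versus Dynamic Regret in Smoothed Online Convex Optimization with Delays: The Dimension Exponent of Deterministic Algorithms Is 5/4

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online convex optimization with delayed feedback, optimal dynamic regret is known to be attainable with one projection per round. We ask how many projections are needed in total. Let $n$ be the dimension, $T$ the horizon, $d$ the maximum delay, $P$ the path-length budget and $Q\le T$ the number of projections. Normalize the diameter, the gradient bound and the switching weight to one. For deterministic algorithms, $n\ge200\ln^2(4T)$ and $1\le P\le\min\{Q,T/d\}$, we prove that the minimax dynamic regret with switching cost is, up to logarithmic factors,

$$\sqrt{dTP}+T\min\Big\{\sqrt{P/Q},\ n^{5/4}P/Q\Big\}.$$

Thus, when $P$ is at most a small constant times $T/d$, optimal regret takes $\widetilde\Theta(\min\{T/d,\ n^{5/4}\sqrt{TP/d}\})$ projections. The upper bound holds in every dimension and for arbitrary delays, and it does not require knowing $P$. It runs gradient descent on small inner polytopes whose vertices are chosen by a smoothed work function. The lower bound uses a resisting oracle and a comparator that moves on two scales. Our results count calls to the projection oracle, not arithmetic operations.

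## 1 Introduction

In smoothed online convex optimization (SOCO), a player chooses decisions $x_1,\dots,x_T$ from a convex set $\mathcal X\subset\mathbb R^n$. It pays a convex loss $f_t(x_t)$ and a charge for moving. With delayed feedback, the gradient $g_t=\nabla f_t(x_t)$ becomes available only at the end of round $t+d_t-1$, where $1\le d_t\le d$. The dynamic regret with switching cost against $u_1,\dots,u_T\in\mathcal X$ is

$$\text{D-R-SC}=\sum_{t=1}^T\big(f_t(x_t)+\lambda\|x_t-x_{t-1}\|-f_t(u_t)\big),$$

where $\lambda\ge0$ and $x_0=0$. Guarantees depend on the path-length $P_T=\sum_{t=1}^T\|u_t-u_{t-1}\|$, where $u_0=0$.

For $\lambda=1$, Yang *et al.* [2025] obtain the optimal rate $O(\sqrt{dT(P_T+1)})$. Because projecting onto $\mathcal X$ can be expensive, they also reduce the number of projections from $O(\log T)$ per round to one. This leaves open how many projections the problem itself requires. A player can remain feasible without projecting, by moving inside the convex hull of points that it has already computed.

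We answer this question up to logarithmic factors for deterministic players, path-length budgets of at least the diameter, and $n\ge200\ln^2(4T)$. With the normalization and ranges of the abstract, a budget of $Q$ projections adds

$$\widetilde\Theta\Big(T\min\big\{\sqrt{P/Q},\ n^{5/4}P/Q\big\}\Big)$$

to the minimax regret. The first term is what one gets by updating once every $T/Q$ rounds. Our lower bound shows that this simple method cannot be improved, apart from logarithms, until $Q\approx n^{5/2}P$. Beyond that point our algorithm is better, and it reaches the optimal regret with $\widetilde O(n^{5/4}\sqrt{TP/d})$ projections.

The algorithm separates learning from querying. The learner runs gradient descent over the hull of $O(n)$ known feasible points. A separate procedure renews these points so that the learner loses little against any slowly moving comparator. For the lower bound, we hide the comparator along a long walk. A second, much smaller component of the comparator keeps moving, which makes old oracle answers useless at little cost in path-length.

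## 2 Related Work

### 2.1 Dynamic Regret, Switching Costs and Delays

Zinkevich [2003] introduces path-length bounds, and Zhang *et al.* [2018] obtain the optimal rate by aggregating learning rates. Zhang *et al.* [2021] add switching costs, Wan *et al.* [2024] add delays, and Yang *et al.* [2025] treat both. The last two papers replace $dT$ by the sum of the delays when gradients arrive in order. Qiu *et al.* [2026] remove that condition, up to logarithmic factors, and Jacobsen *et al.* [2026] give strongly adaptive guarantees. Our meta-algorithm follows Yang *et al.* [2025], and we process gradients in arrival order as in Joulani *et al.* [2016].

### 2.2 Reducing the Number of Projections

Zhao *et al.* [2022] reach one projection per round by building on Cutkosky and Orabona [2018]. In stochastic optimization, where intermediate points may be infeasible, far fewer projections can suffice [Mahdavi *et al.*, 2012].

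Projection-free methods use other oracles. A linear optimization oracle gives $O(T^{3/4})$ regret [Hazan and Kale, 2012], and recent work establishes lower bounds and oracle–regret trade-offs for it [Sinha, 2026; Weibel *et al.*, 2026; Aggarwal, 2026]. A separation oracle gives regret of order $\sqrt T$, with factors depending on the geometry or the dimension, using $\widetilde O(T)$ calls [Garber and Kretzu, 2022; Mhammedi, 2024]. These results do not determine the projection budget needed for dynamic regret.

### 2.3 Tools

Our query points are built around a Gaussian version of the Steiner point of a work function, which comes from convex body chasing [Sellke, 2020; Argue *et al.*, 2020]. Charging a cut to the resulting decrease in mean width follows Bubeck *et al.* [2020]. We also use Gaussian smoothing of potentials [Abernethy *et al.*, 2014] and a third-derivative condition of the kind studied by Bach [2010].

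The lower bound uses a resisting oracle [Nemirovski and Yudin, 1983] and exponential balancing [Spencer, 1977]. Like Bárány and Füredi [1987], it exploits the gap between the inner and outer approximations available to a deterministic algorithm.

## 3 Main Results

We first state the model. We then present the querying procedure, the online algorithm and the lower bound. All proofs are in Section 4. Norms are Euclidean, $O(\cdot)$ hides absolute constants, and a tilde also hides powers of $\log(2nT)$.

### 3.1 Assumptions

**Assumption 1 (Losses).** Each $f_t$ is convex, and its gradients on $\mathcal X$ have norm at most $G$.

**Assumption 2 (Domain).** The set $\mathcal X$ is closed and convex, contains $0$, and has diameter at most $D$.

**Assumption 3 (Oracle access).** The player knows $n,T,G,D,\lambda$ and a number $S$ with $\sum_td_t\le S\le T^2$. Gradients carry time stamps. The domain is accessible only through the projection oracle $\Pi=\Pi_{\mathcal X}$, and decisions must be feasible on every instance. Computations on sets that the player has built explicitly are not counted.

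We take $\lambda\le GT$, since otherwise never moving satisfies our upper bounds. Write $S_\lambda=S+\lambda T/G$.

### 3.2 Probing the Domain

Consider the following game. In step $t$, a prober announces a finite set $\mathcal V_t\subseteq\mathcal X$. An opponent then reveals an affine function

$$\ell_t(u)=a_t-\langle v_t,u\rangle,\qquad \|v_t\|\le1,\qquad \ell_t\ge0\text{ on }\mathcal V_t.\tag{1}$$

The prober wants the sum of these functions to be almost nonnegative along every short path in $\mathcal X$.

Rescale so that $D=1$, and set

$$L=3\sqrt{\ln(2nT)},\quad \rho=64n^{3/4},\quad \theta=\tfrac14n^{-1/4},\quad \sigma=20L\rho,\quad \Lambda=\sigma(\sqrt n+L),\quad c_t=\frac{n+1-t}{4n}.$$

Thus $\Lambda=O(n^{5/4}\log(2nT))$.

The prober keeps an outer approximation $\mathcal O\supseteq\mathcal X$. The *cut* of a point $p$ is the set $\{u:\langle p-\Pi p,u-\Pi p\rangle\le0\}$, which contains $\mathcal X$. The prober also keeps a $\Lambda$-Lipschitz work function $w$. With $Z\sim\mathcal N(0,I)$, define

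$$\varphi_{\mathcal O}(y)=\max_{u\in\mathcal O}\{\langle y,u\rangle-w(u)\},\qquad \Phi_{\mathcal O}(y)=\mathbb E\,\varphi_{\mathcal O}(y+\sigma Z).$$

Both functions are convex and 1-Lipschitz, and $\Phi_{\mathcal O}$ is smooth. Steps are grouped into epochs of length $n$.

**Algorithm 1: Prober**

Start with $\mathcal O$ equal to the unit ball and $w(u)=\Lambda\|u\|$. In each epoch:

1. Set $\Phi_0=\Phi_{\mathcal O}$, $m=\nabla\Phi_0(0)$, $M=\nabla^2\Phi_0(0)$ and $y_1=0$.
2. Project the $2n$ *frame points* $m\pm\rho Me_i$, where $e_1,\dots,e_n$ is the standard basis. Intersect $\mathcal O$ with their cuts.
3. For $t=1,\dots,n$:
   - Set $\Phi_t=\Phi_{\mathcal O}$. Let $y_t'$ minimize $\Phi_t(y)-\langle m,y\rangle$ over $\|y-y_t\|\le\rho$.
   - Set $m_t=\nabla\Phi_t(y_t)$ and $m_t'=\nabla\Phi_t(y_t')$. Project
   $$p_t=m_t+\frac{c_{t+1}+\theta}{1-\theta}(m_t-m_t').$$
   - Announce as $\mathcal V_t$ the projections of $p_t$ and of the frame points.
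   - Receive $\ell_t$, set $y_{t+1}=y_t+v_t$, and intersect $\mathcal O$ with the cut of $p_t$.
4. Replace $w$ by the function
$$u\mapsto\min_{u'\in\mathcal O}\Big\{w(u')+\sum_{t=1}^n\ell_t(u')+\Lambda\|u-u'\|\Big\}.$$

**Theorem 1.** *Under Assumption 2, Algorithm 1 makes $3n$ projections per epoch. Suppose that it runs for $K\le T$ epochs against any opponent obeying (1). Then for all $u_1,\dots,u_K\in\mathcal X$, with $u_0=0$,*

$$\sum_{k=1}^K\ \sum_{t\in\text{epoch }k}\ell_t(u_k)\ge-\Lambda\sum_{k=1}^K\|u_k-u_{k-1}\|-O(\Lambda D).$$

**Remark 1.** Two requirements determine the exponent. The frame, used with weight $\theta$, cancels the second-order error of a step if $\theta\rho\gtrsim\sqrt n$. Keeping an outdated frame for $n$ steps is affordable if $\rho\gtrsim n\theta$. Together these give $\rho\approx n^{3/4}$, and the Gaussian perturbation then has norm about $\rho\sqrt n\approx n^{5/4}$.

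### 3.3 Probe-DOGD

The online algorithm has one free parameter, a group length $B\in[T]$. It processes gradients one at a time in arrival order, denoted $g_{(1)},g_{(2)},\dots$ Each group of $B$ consecutive gradients forms one step of the game above.

**Expert-algorithm.** An expert has a learning rate $\eta$, its own copy of Algorithm 1, an iterate $z_1=0$ and an auxiliary point $q=0$. With $\mathcal V$ the currently announced set, it updates

$$z_{j+1}=\Pi_{\operatorname{conv}(\mathcal V\cup\{q,z_j\})}(z_j-\eta g_{(j)}),\qquad \nu_j=g_{(j)}+\frac{z_{j+1}-z_j}{\eta}.\tag{2}$$

This update makes no oracle call. At the end of a group, the expert sends the prober the function

$$\ell(u)=\frac1{GB}\sum_{j\in\text{group}}\langle\nu_j,u-z_{j+1}\rangle=a-\langle v,u\rangle,\tag{3}$$

and replaces $q$ by $\Pi(q+\eta GBv)$. If $\lceil T/B\rceil<n$, the prober is omitted and $\mathcal V=\emptyset$.

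**Meta-algorithm.** Let $\eta_0=D/(G\sqrt{S_\lambda})$. Run one expert for each rate $\eta_i=2^i\eta_0$, $i\in\mathbb Z$, such that

$$\frac{\eta_0}{4T}\le\eta_i\le\frac{D}{\max\{G,\lambda\}}.$$

The initial weights are proportional to $2^{-|i|}$. In round $t$, play the weighted average of the experts' current iterates $x_t^i$. When $g_t$ is processed, multiply the weight of expert $i$ by

$$\exp\big(-\alpha(\langle g_t,x_t^i\rangle+\lambda G\eta_i)\big),\qquad \alpha=\frac1{GD\sqrt{S_\lambda}},$$

and normalize.

**Theorem 2.** *Under Assumptions 1–3, Probe-DOGD is deterministic and makes $O((T/B)\log(2T))$ projections. For every $P\ge D$ and every comparator sequence with $P_T\le P$, it ensures*

$$\text{D-R-SC}=O\Big(G\sqrt{DPS_\lambda}+G\min\big\{\sqrt{DPTB},\ n^{5/4}BP\log(2nT)\big\}\Big).$$

**Remark 2.** One run satisfies this bound for all $P\ge D$ at once. There is no restriction on the dimension or on the arrival order.

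### 3.4 A Matching Lower Bound

**Theorem 3.** *Let $n\ge200\ln^2(4T)$, $1\le Q\le T$ and $D\le P\le DQ$. Fix any delays and any $\lambda\ge0$. Consider a deterministic player that obeys Assumption 3 and makes at most $Q$ projections. There are a domain and affine losses satisfying Assumptions 1 and 2, and comparators with $P_T\le P$, such that*

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\ge c\,GT\min\left\{\sqrt{\frac{DP}{Q}},\ \Big(\frac{n}{\ln(4T)}\Big)^{5/4}\frac PQ\right\},$$

*where $c>0$ is an absolute constant.*

Let $\mathcal R(Q,P)$ be the minimax D-R-SC of deterministic players that make at most $Q$ projections. The worst case is over domains, losses, delays at most $d$ (with $S=dT$), and comparators with $P_T\le P$. Write $d_\lambda=d+\lambda/G$.

**Corollary 1.** *If $n\ge200\ln^2(4T)$, $Q\le T$ and $D\le P\le D\min\{Q,T/d_\lambda\}$, then*

$$\mathcal R(Q,P)=\widetilde\Theta\left(G\sqrt{DPd_\lambda T}+GT\min\Big\{\sqrt{DP/Q},\ n^{5/4}P/Q\Big\}\right).$$

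*For the same $n$, let $D\le P\le c'DT/d_\lambda$ with $c'$ a sufficiently small constant. The number of projections that a deterministic player needs for regret $O(G\sqrt{DPd_\lambda T})$ is*

$$\widetilde\Theta\left(\min\Big\{\frac T{d_\lambda},\ n^{5/4}\sqrt{\frac{TP}{Dd_\lambda}}\Big\}\right).$$

**Remark 3.** For constant $d_\lambda$ and within these ranges, one projection per round is optimal up to logarithms when $T\lesssim n^{5/2}P/D$. For longer horizons it exceeds the optimum by a factor of about $\sqrt{TD/(n^{5/2}P)}$.

## 4 Analysis

### 4.1 Proof of Theorem 1

Take $D=1$ and put $\varepsilon=6\Lambda e^{-L^2/4}$. We evaluate smoothed functions only at points of norm at most $n+2\rho\le\Lambda$, and all statements below refer to such points.

**Lemma 1.** *Let $\psi(y)=\mathbb E\psi_0(y+\sigma'Z)$, where $\sigma/2\le\sigma'\le\sigma$ and $0\le\psi_0(z)\le2(\Lambda+\|z\|)$ for all $z$. Then*

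$$\|\nabla\psi(y)\|\le\frac{\psi(y)+\varepsilon}{10\rho}.$$

*In particular, $\psi(y')+\varepsilon\le2(\psi(y)+\varepsilon)$ whenever $\|y'-y\|\le6\rho$.*

*Proof.* For a unit vector $e$,

$$\sigma'\langle e,\nabla\psi(y)\rangle=\mathbb E[\psi_0(y+\sigma'Z)\langle e,Z\rangle]\le L\psi(y)+\mathbb E[\psi_0(y+\sigma'Z)(\langle e,Z\rangle-L)_+].$$

The two factors in the last expectation have $L^2$ norms at most $6\Lambda$ and $e^{-L^2/4}$, so that expectation is at most $\varepsilon$. Since $\sigma'\ge10L\rho$ and $L\ge1$, the first claim follows. For the second, integrate $\nabla\ln(\psi+\varepsilon)$ along the segment. ∎

We apply the lemma to two kinds of functions. The first is a *decrement* $\Phi_{\mathcal O}-\Phi_{\mathcal O'}$ with $\mathcal O'\subseteq\mathcal O$. It qualifies because $w$ is $\Lambda$-Lipschitz and $\mathcal O$ has diameter at most 2.

The second is $e^\top\nabla^2\Phi_{\mathcal O}e$ for a unit vector $e$. To see that it qualifies, split the smoothing into two Gaussian smoothings of width $\sigma/\sqrt2$. After the first, second directional derivatives lie in $[0,1]$. Writing $H=\nabla^2\Phi_{\mathcal O}+\varepsilon I$, we obtain

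$$-\frac{\|v\|}{10\rho}H(y)\preceq\nabla^3\Phi_{\mathcal O}(y)[v]\preceq\frac{\|v\|}{10\rho}H(y),\qquad H(y')\preceq2H(y)\ \text{ if }\|y'-y\|\le6\rho.\tag{4}$$

The next lemma shows that a query far from $\mathcal X$ produces a large decrement.

**Lemma 2.** *Let $\Phi=\Phi_{\mathcal O}$, and let $p$ have one of the forms*

- $p=\nabla\Phi(y)+\rho\nabla^2\Phi(y)v$, *with* $\|v\|\le1$;
- $p=\nabla\Phi(y)+s(\nabla\Phi(y)-\nabla\Phi(y'))$, *with* $0\le s\le1$ *and* $\|y'-y\|\le\rho$.

*Suppose that $\mathcal X\subseteq\mathcal O'\subseteq\mathcal O$ and that $\mathcal O'$ lies in the cut of $p$. Let $\psi=\Phi-\Phi_{\mathcal O'}$. If $\|\bar y-y\|\le1$, then*

$$\|p-\Pi p\|\le4\psi(\bar y)/\rho+2\varepsilon.$$

*Proof.* Assume $p\notin\mathcal X$. Write its cut as $\langle e,u\rangle\le b$ with $\|e\|=1$. Then $|b|\le1$ and $\|p-\Pi p\|=\langle e,p\rangle-b$. Define

$$h_\pm(y)=\mathbb E\big(\langle e,\nabla\varphi_{\mathcal O}(y+\sigma Z)\rangle-b\big)_\pm.$$

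Both functions satisfy Lemma 1, and $h:=h_+-h_-=\langle e,\nabla\Phi\rangle-b$.

In the first case, $\langle e,p\rangle-b=h(y)+\rho\langle\nabla h(y),v\rangle$. In the second, it equals $(1+s)h(y)-sh(y')$, and $h_-(y')\le2h_-(y)+\varepsilon$. In both cases Lemma 1 gives

$$\langle e,p\rangle-b\le2h_+(y)+\varepsilon.$$

Wherever $\varphi_{\mathcal O}$ is differentiable,

$$\varphi_{\mathcal O}(z+\rho e)\ge\varphi_{\mathcal O}(z)+\rho\langle e,\nabla\varphi_{\mathcal O}(z)\rangle,\qquad \varphi_{\mathcal O'}(z+\rho e)\le\varphi_{\mathcal O}(z)+\rho b.$$

The difference of the left-hand sides is also nonnegative. Averaging therefore gives $\rho h_+(y)\le\psi(y+\rho e)\le2\psi(\bar y)+\varepsilon$. ∎

Now fix an epoch. Let $\Phi_{n+1}$ be the function after its last cut, before $w$ is replaced. Put $\widetilde\Phi_t=\Phi_t-\langle m,\cdot\rangle$ and $H_t=\nabla^2\Phi_t+\varepsilon I$, and write $\|v\|_H^2=v^\top Hv$. Define the nonnegative quantities

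$$\Gamma_t=\widetilde\Phi_t(y_t)-\min_{\|y-y_t\|\le\rho}\widetilde\Phi_t(y),\qquad E_t=\Phi_0(0)-\Phi_t(0),\qquad F=E_1.$$

Let $J=2n^{1/4}$, so that $\|y_t'\|\le n+\rho\le J\rho$.

If $m_t'\ne m$, optimality gives $y_t'=y_t-\rho(m_t'-m)/\|m_t'-m\|$. Convexity then yields

$$\|m_t'-m\|\le\Gamma_t/\rho.\tag{5}$$

The following lemma compares the current curvature with the curvature from which the frame was built.

**Lemma 3.** *For $t\le n$ and $\|v\|\le1$,*

$$\|v\|^2_{H_t(y_t')}\le8v^\top Mv+\frac{9J}{\rho^2}(E_t+\Gamma_t)+O(n\varepsilon).$$

*Proof.* By (4), the quantity

$$\Phi_t(\rho v)+\Phi_t(-\rho v)-2\Phi_t(0)+\varepsilon\rho^2\|v\|^2$$

is within a factor of two of $\rho^2\|v\|^2_{H_t(0)}$. The same holds with index 0. Since $\Phi_t\le\Phi_0$, we get

$$\|v\|_{H_t(0)}^2\le4(v^\top Mv+\varepsilon)+4E_t/\rho^2.\tag{6}$$

Third derivatives are symmetric, so the derivative of $\|v\|^2_{H_t(sy_t')}$ in $s$ equals $\nabla^3\Phi_t(sy_t')[v,y_t',v]$. Applying (4) with $v$ as the first argument gives

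$$\Big|\frac{d}{ds}\|v\|_{H_t(sy_t')}\Big|\le\frac{\|y_t'\|_{H_t(sy_t')}}{20\rho}.$$

Lemma 1 gives $\|m-\nabla\Phi_t(0)\|\le(E_t+\varepsilon)/(10\rho)$. Together with (5), this implies

$$I:=\int_0^1\|y_t'\|^2_{H_t(sy_t')}\,ds=\langle y_t',m_t'-\nabla\Phi_t(0)\rangle+\varepsilon\|y_t'\|^2\le J(\Gamma_t+E_t+\varepsilon)+\varepsilon J^2\rho^2.$$

By Cauchy–Schwarz, $\|v\|^2_{H_t(y_t')}\le2\|v\|^2_{H_t(0)}+I/(200\rho^2)$. Substituting (6) finishes the proof. ∎

**The potential.** Let $A_t=\sum_{s<t}a_s$, where the sum is within the epoch, and set

$$V_t=A_t+\Phi_0(0)-\Phi_t(y_t)-c_t(\Gamma_t+F).$$

The function $\widetilde\Phi_0$ is minimized at $0$, and $\Phi_0-\Phi_1\le2F+\varepsilon$ on the ball of radius $\rho$. Hence $\Gamma_1\le F+\varepsilon$ and $V_1\ge-\varepsilon$.

Let $F_t=(\Phi_t-\Phi_{t+1})(y_{t+1})$. The coefficient in the definition of $p_t$ lies in $[0,1]$. By Lemma 2, the frame points are within $\delta_0=4F/\rho+2\varepsilon$ of their projections, and $p_t$ is within $\delta_t=4F_t/\rho+2\varepsilon$ of its projection. Moreover, $\|Mv_t\|_\infty\ge v_t^\top Mv_t/\sqrt n$. So (1) implies

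$$a_t\ge\langle v_t,m\rangle+\frac{\rho}{\sqrt n}v_t^\top Mv_t-\delta_0,\qquad a_t\ge\langle v_t,p_t\rangle-\delta_t.\tag{7}$$

Write $c=c_{t+1}$. By construction, $(1-\theta)p_t+\theta m_t'=m_t+c(m_t-m_t')$ and $\theta\rho/\sqrt n=16$. Combine the inequalities (7) with weights $\theta$ and $1-\theta$, and use (5):

$$a_t\ge\langle v_t,m_t+c(m_t-m_t')\rangle+16v_t^\top Mv_t-\frac{\Gamma_t+F}{64n}-\frac{4F_t}{\rho}-2\varepsilon.\tag{8}$$

Apart from the addition of $a_t$, three changes take $V_t$ to $V_{t+1}$.

1. *Lowering $c_t$ to $c$.* This adds $(\Gamma_t+F)/(4n)$.

2. *Moving from $y_t$ to $y_t+v_t$.* By convexity and the optimality of $y_t'$, the minimum in the definition of $\Gamma_t$ changes by at least $\langle m_t'-m,v_t\rangle$. By Taylor's theorem and (4), the move therefore subtracts at most
$$\langle v_t,m_t+c(m_t-m_t')\rangle+2\|v_t\|^2_{H_t(y_t')}.$$

3. *Applying the cut.* The decrement equals $F_t$ at $y_{t+1}$ and is at most $2F_t+\varepsilon$ within distance $\rho$ of that point. So the cut adds at least $(1-c)F_t-\varepsilon\ge4F_t/\rho-\varepsilon$.

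Adding these to (8) and using Lemma 3, we obtain

$$V_{t+1}-V_t\ge\frac{15(\Gamma_t+F)}{64n}-\frac{18J}{\rho^2}(E_t+\Gamma_t)-O(n\varepsilon).\tag{9}$$

It remains to bound $E_t$. Convexity and (5) give

$$\Phi_t(0)\ge\widetilde\Phi_t(y_t')-J\Gamma_t=\widetilde\Phi_t(y_t)-(J+1)\Gamma_t.$$

The first inequality in (7) gives $\langle m,y_t\rangle\le A_t+n\delta_0$. Therefore

$$E_t+\Gamma_t\le V_t+c_t(\Gamma_t+F)+n\delta_0+(J+2)\Gamma_t\le V_t+6J(\Gamma_t+F)+2n\varepsilon.$$

Since $108J^2/\rho^2=27/(256n)<15/(64n)$, inequality (9) becomes

$$V_{t+1}\ge(1-18J/\rho^2)V_t-O(n\varepsilon).$$

The factor lies in $(0,1)$, so $V_{n+1}\ge-O(n^2\varepsilon)$. As $c_{n+1}=0$, this says

$$\Phi_{n+1}(y_{n+1})-A_{n+1}\le\Phi_0(0)+O(n^2\varepsilon).\tag{10}$$

**Joining the epochs.** Replacing $w$ in step 4 gives

$$\varphi^{\rm new}_{\mathcal O}(z)\le\varphi_{\mathcal O}(y_{n+1}+z)-A_{n+1}+2(\|z\|-\Lambda)_+.$$

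The Gaussian tail bound $\Pr(\|Z\|\ge\sqrt n+s)\le e^{-s^2/2}$ yields $2\mathbb E(\sigma\|Z\|-\Lambda)_+\le\varepsilon$. Thus $\Phi_{\mathcal O}(0)$ is initially at most $\varepsilon$, and by (10) it grows by $O(n^2\varepsilon)$ per epoch. Its final value is at most $O(Tn^2\varepsilon)=O(\Lambda)$.

Since $\Phi_{\mathcal O}(0)\ge-w(u_K)$, the final work function satisfies $w(u_K)\ge-O(\Lambda)$. On the other hand, step 4 and the Lipschitz property give, by induction on the epochs,

$$w(u_K)\le\sum_{k=1}^K\Big(\Lambda\|u_k-u_{k-1}\|+\sum_{t\in\text{epoch }k}\ell_t(u_k)\Big).$$

This proves the theorem. ∎

### 4.2 Proof of Theorem 2

Let $N=\lceil T/B\rceil$. Each expert makes at most $6N$ projections, because the prober runs only when $N\ge n$. There are $O(\log(2T))$ experts, because $S_\lambda\le2T^2$. Every decision is a convex combination of the origin and oracle answers, so it is feasible.

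For the analysis, we also process the gradients that arrive after round $T$, and we pad the last epoch with zero functions.

**One expert.** The optimality condition in (2) gives $\langle\nu_j,u-z_{j+1}\rangle\ge0$ for $u\in\mathcal V\cup\{q,z_j\}$. Taking $u=z_j$ shows that

$$\|\nu_j\|^2+\|z_{j+1}-z_j\|^2/\eta^2\le G^2.$$

Hence each update moves by at most $\eta G$, and the function (3) obeys (1). Expanding squares gives

$$\langle g_{(j)},z_j-u_j\rangle\le\frac{\|z_j-u_j\|^2-\|z_{j+1}-u_j\|^2}{2\eta}+\frac{\eta G^2}2+\langle\nu_j,z_{j+1}-u_j\rangle.$$

With $\mathcal E=\sum_j\langle\nu_j,z_{j+1}-u_j\rangle$, summation yields

$$\sum_j\langle g_{(j)},z_j-u_j\rangle\le DP/\eta+\eta G^2T/2+\mathcal E.\tag{11}$$

We bound $\mathcal E$ in two ways. Freezing the comparator at the first index of each epoch changes $\mathcal E$ by at most $GnBP$. When the prober runs, Theorem 1 therefore gives

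$$\mathcal E\le O(GB\Lambda P).\tag{12}$$

Alternatively, freeze the comparator in each group, at cost $GBP$. Since $\ell(q)\ge0$, we have $-\ell(u)\le\langle v,u-q\rangle$. The same telescoping argument, applied to $q$ with step size $\eta GB$, gives

$$\mathcal E\le GBP+DP/\eta+\eta G^2BT.\tag{13}$$

**Delays.** Let $\pi(t)$ be the position of $g_t$ in arrival order. Let $\tau(t)-1$ be the number of gradients received before round $t$. Then $\tau(t)\le\min\{t,\pi(t)\}$. Because $\pi$ is a permutation,

$$\sum_t(\pi(t)-\tau(t))=\sum_t(t-\tau(t))\le S-T.\tag{14}$$

In particular, $\sum_t|\pi(t)-t|\le2S$.

Fix $h>0$. At most $2S/h$ indices have $|\pi(t)-t|>h$. Among the other indices, each step of the comparator path lies between $t$ and $\pi(t)$ for at most $2h$ values of $t$. Hence

$$\sum_t\|u_{\pi(t)}-u_t\|\le\inf_{h>0}\,(2SD/h+2hP)=4\sqrt{SDP}.$$

Define $X_\eta=\sum_t\langle g_t,z_{\tau(t)}-u_t\rangle+\lambda\eta GT$. Combining the last bound with (11) and (14) gives

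$$X_\eta\le DP/\eta+\eta G^2S_\lambda+4G\sqrt{SDP}+\mathcal E.\tag{15}$$

**Aggregation.** The losses in each weight update lie in an interval of length $2GD$. Each update therefore changes the weights by at most $\alpha GD$ in $\ell_1$ norm. In arrival order, the regret of exponential weights against expert $i$ is at most $\ln(3\cdot2^{|i|})/\alpha+\alpha G^2D^2T/2$ [Cesa-Bianchi and Lugosi, 2006].

By (14), using outdated weights adds at most $\alpha G^2D^2(S-T)$. Each update moves the weighted average by at most $\alpha GD^2$ plus the weighted mean of $\eta_iG$. The switching cost of the latter is already included in the losses. Thus

$$\text{D-R-SC}\le X_{\eta_i}+(|i|+3)GD\sqrt{S_\lambda}\le X_{\eta_i}+3\big(D^2/\eta_i+\eta_iG^2S_\lambda\big).\tag{16}$$

Since $X_{\eta_0}\le2GDT$, we also have

$$\text{D-R-SC}\le2GDT+3GD\sqrt{S_\lambda}.\tag{17}$$

By (12), (13), (15) and (16), every grid rate $\eta$ satisfies

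$$\text{D-R-SC}\le O(DP/\eta+\eta G^2S'+GB\Lambda'P).$$

Here we may take $(S',\Lambda')=(S_\lambda+BT,1)$ or, if the prober runs, $(S',\Lambda')=(S_\lambda,\Lambda)$.

The rate $\eta^*=\sqrt{DP/S'}/G$ is at least $\eta_0/(2T)$. If $\eta^*\le D/\max\{G,\lambda\}$, the grid contains a rate within a factor of two of it. Otherwise $GDT\le\eta^*G^2S'$, and we use (17). In either case,

$$\text{D-R-SC}\le O\big(G\sqrt{DPS'}+GB\Lambda'P\big).$$

For the first choice of $(S',\Lambda')$, either $BP\le\sqrt{DPTB}$, or $DT\le\sqrt{DPTB}$ and (17) applies. This gives both terms of the minimum. If the prober is omitted, then $T\le nB$, so $\sqrt{DPTB}\le\sqrt nBP$ and the first term suffices. ∎

### 4.3 Proof of Theorem 3

Notation in this subsection is local. Set

$$k=\lfloor n/3\rfloor,\qquad l=\ln(4T),\qquad \kappa=4\sqrt{l/k},\qquad r=8l/\sqrt k,\qquad \beta=\sqrt k/2.$$

The assumption on $n$ gives $2\kappa\le r\le1$.

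Call a unit vector $e\in\mathbb R^k$ *almost orthogonal* to $a$ if $|\langle e,a\rangle|\le\kappa\|a\|$. A random unit vector in a subspace of dimension at least $k/4$ fails this with probability at most $2e^{-k\kappa^2/8}=2/(4T)^2$. So such a subspace contains a unit vector almost orthogonal to any $4T$ given vectors. All directions below are chosen using this fact.

Given a point $m$ and a set $\mathcal W$ of unit vectors, call $e$ *balanced* for $(m,\mathcal W)$ if it is almost orthogonal to every $w\in\mathcal W$ and orthogonal to $\sum_{w\in\mathcal W}\exp(\beta\langle w,m\rangle)w$.

**Lemma 4.** *Suppose that $m$ moves by steps $s_ie_i$, where each $e_i$ is balanced at the start of its step and $\sum_is_i^2\le1$. Suppose that at most $4T$ vectors are inserted into $\mathcal W$ in total, before or between steps, each with $\langle w,m\rangle\le2/\sqrt k$ at insertion. Then at the end, $\langle w,m\rangle\le r$ for all $w\in\mathcal W$.*

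*Proof.* Consider $\sum_w\exp(\beta\langle w,m\rangle)$. An insertion adds at most $\exp(1)$. By Hoeffding's lemma, a step multiplies the sum by at most $\exp(\beta^2\kappa^2s_i^2/2)=\exp(2ls_i^2)$. The final sum is therefore at most $\exp(3l+1)\le\exp(\beta r)$. ∎

Write points as $x=(x^1,x^2,x^3)\in(\mathbb R^k)^3$, with any remaining coordinates equal to zero. We maintain a shrinking set $\mathcal O$, which will become the domain. Initially,

$$\mathcal O=\{\|x^1\|\le1,\ \|x^2\|\le2\kappa,\ \|x^3\|\le1\}.$$

Fix an integer $1\le K\le Q$ and put $\gamma=\sqrt{KQ}/(2T)\le1/2$. We build an instance with diameter at most 4 and gradients of norm at most 3, and rescale it at the end.

**Ticks.** A new tick begins at the start and after every $\lfloor k/4\rfloor$ oracle answers. Ticks are grouped into cycles of $\lfloor r^{-2}\rfloor$ ticks. Each cycle has a vector $b$, initially zero. At the start of a tick, choose a unit vector $e^2$ that is

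- orthogonal to the earlier directions of this cycle;
- balanced for $b$ and the set of directions of earlier cycles;
- almost orthogonal to $x^2$ for every earlier answer $x$, and to the final $b$ of every earlier cycle.

Add $re^2$ to $b$, define $\chi(x)=2\kappa r-\langle e^2,x^2\rangle$, and intersect $\mathcal O$ with $\{\chi\ge0\}$. At the origin and at all earlier answers,

$$\chi\ge2\kappa r-2\kappa^2\ge\kappa r.\tag{18}$$

**Episodes.** Independently of the ticks, the rounds are divided into episodes. At the start of an episode, choose a unit vector $e^3$ almost orthogonal to $x^3$ for every earlier answer $x$, and to all earlier choices of $e^3$. Put

$$h(x)=2-2\langle e^3,x^3\rangle.$$

Then $h\ge0$ on $\mathcal O$, and $h\ge1$ at the origin and at all earlier answers. Initialize a point $m=0$, a subspace $U=\{0\}$ and a set $\mathcal W=\emptyset$.

**Answering a query $p$.** If $\operatorname{dist}(m,U)\ge2/\sqrt k$, first replace $U$ by $U+\mathbb Rm$. Return the projection $\bar x$ of $p$ onto $\mathcal O\cap\mathcal C$, where

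$$\mathcal C=\{x:\operatorname{dist}(x^1,U)\le r+h(x)\}.$$

If $\bar x^1\notin U$, let $w$ be the unit vector along its component orthogonal to $U$. Insert $w$ into $\mathcal W$ and intersect $\mathcal O$ with the half-space

$$\langle w,x^1\rangle\le r+h(x).\tag{19}$$

**Choosing a loss.** After the player chooses $x_t$, begin a new *segment* if this is the first round of the episode or if a query has been answered since the previous loss was chosen. For a new segment, choose a unit vector $e^1$ that is balanced for $(m,\mathcal W)$. Require it also to be orthogonal to $U$, to $m$, and to $x^1$ for every answer $x$ of the current tick. Set

$$f_t(x)=h(x)+\chi(x)-\langle e^1,x^1\rangle,$$

and add $\gamma e^1$ to $m$. The episode ends when $\|m\|\ge1/2$. After $K$ episodes, freeze $\mathcal O$, answer queries by exact projection onto it, and use zero losses.

A segment with displacement $se^1$ increases both $\|m\|^2$ and $\operatorname{dist}(m,U)^2$ by $s^2$. Each enlargement of $U$ thus follows an increase of at least $4/k$ in $\|m\|^2$, so $\dim U\le k/16$. The choice of $e^1$ involves at most $k/16+k/4+2\le3k/4$ linear constraints, so it is possible. Also, $\|m\|\le1/2+\gamma\le1$ at all times.

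**The answers are consistent.** We claim that $\bar x$ is the projection of $p$ onto $\mathcal O$ once the query has been handled. This is clear if the constraint defining $\mathcal C$ is slack at $\bar x$.

Otherwise $\bar x^1\notin U$, the constraint is differentiable at $\bar x$, and (19) is its linearization. If $x\in\mathcal O$ satisfies (19) strictly, an initial part of the segment from $\bar x$ to $x$ lies in $\mathcal O\cap\mathcal C$. Hence $\langle p-\bar x,x-\bar x\rangle\le0$. Such points $x$ are dense in the new $\mathcal O$, because the origin is one of them. This proves the claim.

No later constraint removes an answer or the origin. For tick constraints this follows from (18). A constraint (19) contains the current $\mathcal C$. That set contains the answers of the current episode because $U$ only grows, and it contains older answers and the origin because $h\ge1$ there.

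Thus every answer is an exact projection onto every later $\mathcal O$, including the final one, which we take as $\mathcal X$. Every prefix of the interaction comes from an admissible instance, so the player makes at most $Q$ queries.

**The player's loss is nonnegative.** The convex hull of the origin and the answers given so far is itself an admissible domain, and it produces the same transcript. By Assumption 3, $x_t$ lies in this hull. It suffices to check that $f_t\ge0$ at its generators. Both $h$ and $\chi$ are nonnegative there, and there are three cases.

- At the origin and at answers from earlier episodes, $h(x)\ge1\ge\langle e^1,x^1\rangle$.
- At answers from the current tick, $\langle e^1,x^1\rangle=0$.
- Any other answer has $x^1\in U+sw$ for some $w\in\mathcal W$ and $0\le s\le r+h(x)$, or has $x^1\in U$. By (18), $\langle e^1,x^1\rangle\le\kappa(r+h(x))\le\chi(x)+h(x)$.

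**The comparator.** In round $t$, take

$$u_t=(m^*,\,2\kappa b^*,\,e^3),$$

where $m^*$ is the final $m$ of the current episode and $b^*$ is the final $b$ of the current cycle. Keep $u_t$ fixed after the last episode.

This point lies in the initial $\mathcal O$, since $\|m^*\|\le1$ and $\|b^*\|\le1$. It satisfies the constraints (19) of its own episode by Lemma 4. It satisfies those of other episodes because their functions $h$ are at least 1 at $u_t$. It satisfies the tick constraints of its own cycle with equality, those of earlier cycles by Lemma 4, and those of later cycles by almost orthogonality. Hence $u_t\in\mathcal X$.

Since $h(u_t)=\chi(u_t)=0$, the comparator's total loss in an episode is $-\|m^*\|^2/\gamma$. If $K$ episodes finish, then $\sum\|m^*\|^2\ge K/4$. Otherwise, at most $Q+K\le2Q$ segments cover all $T$ rounds, and Cauchy–Schwarz gives $\sum\|m^*\|^2\ge\gamma^2T^2/(2Q)=K/8$. In both cases the regret is at least

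$$\frac K{8\gamma}=\frac T4\sqrt{K/Q}.$$

The first and third blocks of $u_t$ change once per episode, and the second changes once per cycle. Therefore

$$P_T\le4K+4\kappa\Big(1+\frac{Q}{\lfloor k/4\rfloor\lfloor r^{-2}\rfloor}\Big)=O\big(K+Q(l/n)^{5/2}\big).$$

**Scaling.** Choose $K=\lceil\max\{P/D,\ Q(l/n)^{5/2}\}\rceil\le Q$. Then $P_T\le CK$ for an absolute constant $C\ge4$. Run the construction with lengths scaled by $P/(CK)\le D/4$ and gradients scaled by $G/3$. The instance is admissible, the path-length is at most $P$, and the regret is at least $GPT/(12C\sqrt{KQ})$. Substituting $K$ proves the theorem. ∎

### 4.4 Proof of Corollary 1

For the upper bound, apply Theorem 2 with $S=dT$ and $B$ of order $T\log(2T)/Q$. If this exceeds $T$, then $Q=O(\log(2T))$ and staying at the origin suffices.

Theorem 3 supplies the second term of the lower bound. The first follows from the standard block construction [Weinberger and Ordentlich, 2002; Wan *et al.*, 2024], which we recall. Let $\mathcal X=[-D/2,D/2]$ on one coordinate axis, let all delays equal $d$, and put $k=\max\{d,\lfloor\lambda/G\rfloor\}\ge d_\lambda/3$. Use $K=\lfloor P/D\rfloor$ periods, each with $\lfloor T/(kK)\rfloor\ge1$ blocks of $k$ rounds. The loss in each block is $\pm Gx$ with an independent uniform sign. Leftover rounds have zero loss.

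If $k=d$, the decisions in a block are independent of its sign. If $k\le\lambda/G$, the switching cost within a block covers any gain over keeping the block's first decision. In both cases the player's expected cost is nonnegative. Choosing the best endpoint in each period has path-length at most $P$ and, by Khintchine's inequality, expected loss $-\Omega(G\sqrt{DPkT})$.

For the second statement, Theorem 2 attains the target regret with

$$B=\Big\lfloor\max\Big\{d_\lambda,\ \frac{\sqrt{Dd_\lambda T/P}}{n^{5/4}\log(2nT)}\Big\}\Big\rfloor.$$

Conversely, if $Q\ge P/D$, comparing Theorem 3 with the target gives the stated bound on $Q$. If $Q<P/D$, Theorem 3 with budget $\lceil P/D\rceil$ gives regret $\Omega(GDT)$, which exceeds the target when $c'$ is small. ∎

## 5 Conclusion

We determined, up to logarithmic factors, how the dynamic regret of deterministic algorithms for delayed SOCO depends on the total number of projections. The characterization holds for path-length budgets $P\ge D$ and dimensions $n\ge200\ln^2(4T)$. The cost of the projection budget changes form at $Q\approx n^{5/2}P/D$, and beyond that point it scales as $n^{5/4}$.Two questions remain. Our lower bound does not cover randomized players, which might need fewer projections. Our algorithm uses exact Gaussian averages of an explicit work function, and we have not shown how to implement it with low arithmetic cost.

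## References

[Abernethy *et al.*, 2014] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

[Aggarwal, 2026] V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

[Argue *et al.*, 2020] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. In *SODA*, 2020.

[Bach, 2010] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

[Bárány and Füredi, 1987] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry*, 1987.

[Bubeck *et al.*, 2020] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

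[Cutkosky and Orabona, 2018] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

[Garber and Kretzu, 2022] D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. In *COLT*, 2022.

[Hazan and Kale, 2012] E. Hazan and S. Kale. Projection-free online learning. In *ICML*, 2012.

[Jacobsen *et al.*, 2026] A. Jacobsen, E. Esposito, H. Qiu, and M. Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.

[Joulani *et al.*, 2016] P. Joulani, A. György, and C. Szepesvári. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In *AAAI*, 2016.

[Mahdavi *et al.*, 2012] M. Mahdavi, T. Yang, R. Jin, S. Zhu, and J. Yi. Stochastic gradient descent with only one projection. In *NeurIPS*, 2012.

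[Mhammedi, 2024] Z. Mhammedi. Online convex optimization with a separation oracle. arXiv:2410.02476, 2024.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Qiu *et al.*, 2026] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang. Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory. In *ICML*, 2026.

[Sellke, 2020] M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

[Sinha, 2026] M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

[Spencer, 1977] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 1977.

[Wan *et al.*, 2024] Y. Wan, C. Yao, M. Song, and L. Zhang. Non-stationary online convex optimization with arbitrary delays. In *ICML*, 2024.

[Weibel *et al.*, 2026] J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

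[Weinberger and Ordentlich, 2002] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

[Yang *et al.*, 2025] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang. Smoothed online convex optimization with delayed feedback. In *IJCAI*, 2025.

[Zhang *et al.*, 2018] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. In *NeurIPS*, 2018.

[Zhang *et al.*, 2021] L. Zhang, W. Jiang, S. Lu, and T. Yang. Revisiting smoothed online learning. In *NeurIPS*, 2021.

[Zhao *et al.*, 2022] P. Zhao, Y.-F. Xie, L. Zhang, and Z.-H. Zhou. Efficient methods for non-stationary online learning. In *NeurIPS*, 2022.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
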